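# Lock-in, Chaos, and Hardness of Control in Two-Technology Adoption-Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MATE model of Alutto et al., two technologies with positive dissatisfaction rates have exactly one adoption-diffused equilibrium, and convergence to it is known under weak feedback. We show that in general this equilibrium does not govern the long run. On an explicit network of eight communities, almost no trajectory converges. Our main theorem states that every continuous vector field pointing into a cube is followed by the adoption levels of some two-technology network, on a slow time scale and with arbitrarily small velocity error at all times after a short transient. These networks are large, directed, and built for the purpose, and the initial states form an open set with few susceptibles. Their communities differ only in links, predispositions, and dissatisfaction rates. Consequently, one network can lock in either technology, and the market leader can change chaotically. Finally, both opinion-shaping control problems posed for the model are NP-hard to approximate within any constant factor, already with two technologies.

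## 1 Introduction

Predictions from network diffusion models are usually read off their equilibria. This is justified for the SIS model, whose endemic state attracts all nonzero initial conditions when it exists (Lajmanovich & Yorke 1976). It is also justified for the standard bi-virus model, where convergence is generic (Ye et al. 2022).

Alutto et al. (2026a) proposed a model in which dissatisfied users switch between two technologies at rates set by their opinions, while opinions respond to observed adoption. Alutto et al. (2026b) extended it to any number of technologies under the name MATE. In their analysis, two technologies form the simple case. There is a unique adoption-diffused equilibrium (ADE), at which dissatisfaction rates alone fix the market shares within each community. Path dependence appears only in an example with five technologies. The first paper leaves convergence open. The second proves it under a weak-feedback condition and reports simulations suggesting that it holds more widely. It also derives necessary conditions for two control problems, without guarantees of global optimality.

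Complicated behavior is known in related models. Delays can destabilize cyclic epidemics (Hethcote et al. 1981). Chaos arises from non-monotone imitation (Dodds et al. 2013), state-dependent networks (Chazelle 2012), and round-based two-stage contagion (Muñoz et al. 2026). The closest precedent for our main theorem is the embedding of arbitrary flows in competitive systems by Smale (1976). Such an embedding reproduces the equilibria of the flow, so it is unavailable when the ADE is unique. Indeed, a two-technology community at rest responds to its neighbors in an increasing and concave way, which provides neither inhibition nor thresholds.

We make three contributions. First, we give a network of eight communities on which almost no trajectory converges (Section 3.1). Second, we prove that suitably designed directed networks, started in suitable open sets, approximate any continuous inward-pointing vector field (Section 3.2). This yields chaos, and lock-in in the sense of Arthur (1989), without multiple ADEs (Section 3.3). Third, we prove that neither control problem has a polynomial-time constant-factor approximation unless P = NP (Section 4).

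The construction rests on one mechanism. A subnetwork generates short bursts of interest in a technology. The adoption caused by a burst measures the pool of dissatisfied users, and that pool shrinks when steady interest grows. This lets a network divide one signal by another, and sums and quotients approximate every continuous nonnegative feedback law. The bursts come from a variant of the synchronization mechanism of Kuramoto (1984). Changing averaged dynamics through fast oscillations is the idea of vibrational control (Meerkov 1980). Computing quotients by balancing two rates is familiar from reaction networks (Buisman et al. 2009).

### 1.1 Notation

We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\mathbf 1$ for the vector of ones, and $\mathrm i$ for the imaginary unit. The competitor of technology $k\in\{1,2\}$ is $k'=3-k$. A vector field $X$ on $[0,1]^r$ is *inward* if $X_j(z)>0$ whenever $z_j=0$ and $X_j(z)<0$ whenever $z_j=1$.

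## 2 Model Description

Each of $n$ communities has a susceptible fraction $s_i$. For each technology $k$, it has adopters $a_i^{[k]}$, dissatisfied users $d_i^{[k]}$, and an opinion $x_i^{[k]}$. With right-hand sides evaluated at time $t$, the two-technology MATE model is

$$
\begin{aligned}
s_i(t+1)&=s_i-s_i\textstyle\sum_k\beta_i^{[k]}x_i^{[k]}(Wa^{[k]})_i,\\
a_i^{[k]}(t+1)&=(1-\delta_i^{[k]})a_i^{[k]}+\beta_i^{[k]}x_i^{[k]}s_i(Wa^{[k]})_i+\gamma_i^{[k]}x_i^{[k]}d_i^{[k']},\\
d_i^{[k]}(t+1)&=(1-\gamma_i^{[k']}x_i^{[k']})d_i^{[k]}+\delta_i^{[k]}a_i^{[k]},\\
x_i^{[k]}(t+1)&=(1-\lambda_i^{[k]}-\xi_i^{[k]})p_i^{[k]}+\lambda_i^{[k]}(\widetilde Wx^{[k]})_i+\xi_i^{[k]}(Wa^{[k]})_i .
\end{aligned}\tag{1}
$$

The state $y=(s,a,d,x)$ lies in the polytope $\mathcal Y$ where all entries are in $[0,1]$ and $s_i+\sum_k(a_i^{[k]}+d_i^{[k]})=1$. Open sets and null sets are relative to $\mathcal Y$. Mean adoption is $A^{[k]}=\mathbf 1^\top a^{[k]}/n$, and $A=(A^{[1]},A^{[2]})$. The *market share* of $k$ is $A^{[k]}/(A^{[1]}+A^{[2]})$.

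### 2.1 Preliminary assumptions and properties

A *network* is a choice of parameters satisfying the following conditions.

**Assumption 1.** Both $W$ and $\widetilde W$ are row-stochastic, with $W$ irreducible. Moreover, $p_i^{[k]},\delta_i^{[k]}\in(0,1]$ and $\beta_i^{[k]},\gamma_i^{[k]}>0$, with $\sum_k\beta_i^{[k]}\le1$ and $\sum_k\gamma_i^{[k]}\le1$. Finally, $\lambda_i^{[k]},\xi_i^{[k]}\ge0$ and $\lambda_i^{[k]}+\xi_i^{[k]}<1$.

Then $\mathcal Y$ is invariant and $s(t)$ is nonincreasing. There are exactly two equilibria: the adoption-free one, with $s=\mathbf 1$, and the ADE, with $s=0$ (Alutto et al. 2026b, Propositions 1 and 4, Corollaries 1 and 2).

We recall why the ADE is unique. At an ADE, the turnover $F_i=\delta_i^{[1]}a_i^{[1]}=\delta_i^{[2]}a_i^{[2]}$ solves

$$
F_i=H_i(F):=\Big[\sum_k\Big(\frac1{\delta_i^{[k]}}+\frac1{\gamma_i^{[k]}x_i^{[k]}(F)}\Big)\Big]^{-1},\tag{2}
$$

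where $x_i^{[k]}(F)$ is positive, affine, and nondecreasing. Thus $H$ is nondecreasing and concave, and $H(\theta F)<\theta H(F)$ for $\theta>1$. Two solutions with $\theta=\max_iF_i/F_i'>1$ would give $F\le H(\theta F')<\theta F'$, which is impossible.

The equality of the two turnovers holds on average along every trajectory. Define

$$
\Pi:=\frac1n\sum_i\frac{\delta_i^{[2]}}{\delta_i^{[1]}+\delta_i^{[2]}} .
$$

**Proposition 1.** *Under Assumption 1, every trajectory satisfies $\big|\sum_{t<T}(\delta_i^{[1]}a_i^{[1]}(t)-\delta_i^{[2]}a_i^{[2]}(t))\big|\le2$ for all $i$ and $T$. Hence every limit point of $\frac1T\sum_{t<T}A(t)$ lies in $[0,\Pi]\times[0,1-\Pi]$.*

The proof is in Appendix A.

## 3 Stability and long-run behavior

We first show that the ADE can be unstable, and then describe what can happen away from it. Appendix B contains the proofs.

### 3.1 An unstable adoption-diffused equilibrium

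**Theorem 1.** *Index eight communities by $\mathbb Z_8$, and let $W_{i,i-1}=\widetilde W_{i,i+3}=1$. For all $i$ and $k$, let $\beta_i^{[k]}=0.25$, $\delta_i^{[k]}=0.0096$, $p_i^{[k]}=0.01$, and*

$$
(\gamma_i^{[k]},\lambda_i^{[k]},\xi_i^{[k]})=\begin{cases}(0.48,\ 0.99,\ 0),& i+k\text{ even},\\ (0.01,\ 0,\ 0.99),& i+k\text{ odd}.\end{cases}
$$

*Then the ADE is linearly unstable, and for almost every $y(0)\in\mathcal Y$ the trajectory has no limit. The same holds for all networks with sufficiently close parameters.*

### 3.2 Approximation of arbitrary dynamics

Fix any $\beta,\gamma\in(0,\frac12)$, $\lambda\ge0$, and $\xi>0$ with $\lambda+\xi<1$. Call a network *uniform* if $\widetilde W=I$ and every community uses these four values for both technologies. Only $n$, $W$, $p$, and $\delta$ remain free.

**Theorem 2.** *Let $X$ be a continuous inward vector field on $[0,1]^r$. Let $\Pi_0,\varepsilon\in(0,1)$, and let $\Theta:[0,1]^r\to[0,\Pi_0]\times[0,1-\Pi_0]$ be continuous. There exist a uniform network with $|\Pi-\Pi_0|\le\varepsilon$, a time step $\eta\in(0,\varepsilon]$, an integer $t_1\le\varepsilon/\eta$, and a continuous map $\iota:[0,1-\varepsilon]^r\to\mathcal Y$ with the following property. If $\|y(0)-\iota(z^0)\|<\eta^2$, then $z=(a_1^{[1]},\dots,a_r^{[1]})$ satisfies*

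$$\|z(t)-z^0\|\le\varepsilon\qquad\text{for } t\le t_1,\tag{3}$$

$$\Big\|\frac{z(t+1)-z(t)}{\eta}-X(z(t))\Big\|\le\varepsilon\qquad\text{for all } t\ge t_1,\tag{4}$$

$$\|A(t)-\Theta(z(t))\|\le\varepsilon\qquad\text{for all } t\ge0 .\tag{5}$$

*Properties (3)–(5) also hold for all networks, uniform or not, with sufficiently close parameters.*

**Remark 1.** For Lipschitz $X$, Gronwall's inequality shows that $z$ stays close to a solution of $\dot z=X(z)$ on every window of fixed length in the slow time $\tau=\eta t$, however late the window begins. We do not claim a conjugacy with the flow.

**Remark 2.** By (5), the prescribed behavior is visible in population averages. By Proposition 1, the rectangle allowed for $\Theta$ cannot be enlarged, even for constant $\Theta$.

### 3.3 Lock-in and chaos

**Corollary 1.** *Let $\Pi_0\in(0,1)$, $\varepsilon>0$, and $P_1,\dots,P_R\in[0,\Pi_0]\times[0,1-\Pi_0]$. There are a uniform network and nonempty open sets $U_1,\dots,U_R\subset\mathcal Y$ such that $y(0)\in U_l$ implies $\|A(t)-P_l\|\le\varepsilon$ for all $t\ge0$.*

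**Example 1.** Take $\Pi_0=\frac12$ and the four corners of the rectangle. In one network, depending on the initial state, technology 1 keeps 99% of the market forever, or technology 2 does, or total adoption stays below 1%, or it stays above 99%. This is consistent with Proposition 1, because history determines which communities take part in the market.

**Corollary 2.** *For every $\varepsilon\in(0,\frac14)$ there are a uniform network and $\eta>0$ with the following property. For every sequence $k_1,k_2,\ldots$ in $\{1,2\}$, there are an initial state and times $0=\tau_1<\tau_2<\cdots$ with $|\tau_{l+1}-\tau_l-1|\le\varepsilon$, such that technology $k_l$ has market share at least $1-\varepsilon$ whenever $\eta t\in[\tau_l,\tau_l+\frac34]$.*

## 4 Opinion shaping control

### 4.1 Optimal control problem definition

Following Alutto et al. (2026b), a control $u_i^{[k]}(t)\in[0,1]$ replaces $p_i^{[k]}$ in (1) by $p_i^{[k]}+(1-p_i^{[k]})u_i^{[k]}(t)$. Its cost is $\mathcal C(u)=\sum_{t<T}u(t)^\top Qu(t)$, where $Q$ is a positive diagonal matrix. An instance specifies the network, $y(0)$, $Q$, the horizon $T$, and a budget $B$.

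**Problem 1** (cumulative adoption, with unit weights). Maximize $J_1(u)=n\sum_{t<T}(A^{[1]}(t)+A^{[2]}(t))-\mathcal C(u)$.

**Problem 2** (targeted adoption). Maximize $J_2(u)=nA^{[1]}(T)$ over controls with $u^{[2]}=0$ and $\mathcal C(u)\le B$.

### 4.2 Hardness of approximation

**Theorem 3.** *Fix $\varepsilon\in(0,\frac12)$. For two-technology instances satisfying Assumption 1, with rational data and $T=O(n)$, it is NP-hard to distinguish*

*(i) $\max J_1\ge(1-\varepsilon)nT$ from $\max J_1\le\varepsilon nT$;*

*(ii) $\max J_2\ge(1-\varepsilon)n$ from $\max J_2\le\varepsilon n$.*

The proof is in Appendix C.

**Remark 3.** The difficulty is dynamic. For a constant control $u$, the map in (2) is jointly concave in $(F,u)$ and nondecreasing in $F$. Its iterates from $F=0$ are therefore concave in $u$, and they increase to the equilibrium turnover. Maximizing adoption *at the ADE* under a quadratic budget is thus a convex program.

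## 5 Conclusion

With two technologies, uniqueness of the ADE implies neither convergence, nor independence of history, nor tractable control. A convergence theorem for the model must therefore restrict the feedback, the heterogeneity, or the network.

Two limitations should be kept in mind. The networks of Theorem 2 are very large, are directed, and have widely separated rates, so the theorem does not describe typical parameters. Its initial states also have few susceptibles. We leave open whether the same behavior occurs on undirected networks, or from almost every initial state.

## A Proofs of the results in Section 2

### A.1 Proof of Proposition 1

By (1), the increment of $a_i^{[2]}+d_i^{[1]}$ equals $\delta_i^{[1]}a_i^{[1]}-\delta_i^{[2]}a_i^{[2]}$ plus a term between $0$ and $s_i(t)-s_i(t+1)$. Summing over $t$ gives the first claim. Since $a_i^{[1]}+a_i^{[2]}\le1$, it follows that $(\delta_i^{[1]}+\delta_i^{[2]})\sum_{t<T}a_i^{[k]}(t)\le\delta_i^{[k']}T+2$. This gives the second. ∎

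## B Proofs of the results in Section 3

### B.1 Proof of Theorem 1

In community $i$, let $k$ be the technology with $i+k$ even. Substitution shows that at the ADE all adoption levels and opinions equal $0.01$, while $d_i^{[k]}=0.96$ and $d_i^{[k']}=0.02$.

Let $\omega=e^{\mathrm i\pi/4}$ and $\mu=1+0.0096\,\sigma$. We seek a solution of the linearized system with $s=0$ in which the relative perturbations of

$$a_i^{[k]},\ a_i^{[k']},\ d_i^{[k]},\ d_i^{[k']},\ x_i^{[k']},\ x_i^{[k]}$$

equal $\omega^i\mu^t$ times $1,\hat a,\hat d,\hat d',E_1,E_2$, respectively. The opinion equations give

$$E_1=0.99\,\omega^{-1}/\mu,\qquad E_2=0.9801\,\omega^2/\mu^2 .$$

The equations for the first three compartments, together with conservation of mass, give

$$1+\sigma=E_2+\hat d',\qquad (1+\sigma)\hat a=E_1+\hat d,$$

$$(1+96\sigma)\hat d=1-E_1,\qquad 1+\hat a+96\hat d+2\hat d'=0 .$$

The equation for the fourth compartment follows from these. Eliminating the amplitudes, it suffices to solve $\sigma=G(\sigma):=-1/96-N/D$, where

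$$N=(1-E_1)\Big(1+\frac1{96(1+\sigma)}\Big),\qquad D=3+2\sigma-2E_2+\frac{E_1}{1+\sigma}.$$

At $\sigma_0=0.028-0.155\,\mathrm i$ we have, each to within $10^{-3}$,

$$E_1=0.701-0.699\,\mathrm i,\qquad E_2=-0.003+0.980\,\mathrm i,$$

$$N=0.301+0.706\,\mathrm i,\qquad D=3.829-2.833\,\mathrm i .$$

Hence $|G(\sigma_0)-\sigma_0|<0.005$.

On the disc $|\sigma-\sigma_0|\le0.02$ we have $\operatorname{Re}\sigma>0$, so $|\mu|>1$ and $|1+\sigma|>1$. Differentiation gives $|N'|\le0.04$ and $|D'|\le3.1$ there. Thus $|N|\le0.8$, $|D|\ge4.6$, and $|G'|\le0.13$. So $G$ is a contraction of the disc into itself, and its fixed point gives an eigenvalue with $|\mu|>1$.

The Jacobian at the ADE is nonsingular. Indeed, a kernel vector has zero $s$ components. The opinion equations force its $a_i^{[k]}$ and $x_i^{[k']}$ components to vanish. The equations for $d_i^{[k]}$ and $a_i^{[k']}$ then force these two components to vanish. Conservation of mass gives the same for $d_i^{[k']}$, and the equation for $a_i^{[k]}$ gives it for $x_i^{[k]}$.

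We finish with a standard argument (see Lee et al. 2016). By the center-stable manifold theorem (Shub 1987, Theorem III.7), orbits that stay sufficiently near the ADE lie in a $C^1$ submanifold of positive codimension. The update map is polynomial and its Jacobian determinant is not identically zero, so preimages of null sets are null. The initial states converging to the ADE therefore form a null set. Convergence to the other equilibrium requires $s(0)=\mathbf 1$.

By uniqueness and compactness, the ADE depends continuously on the parameters. Instability and nonsingularity therefore persist under small perturbations. ∎

### B.2 Circuits and their realization by networks

The proof of Theorem 2 has three ingredients. We realize a class of differential equations by networks, construct an oscillator in that class, and use the oscillator to compute functions.

A *circuit* has finitely many *valves* $q_i\in[0,1]$ and *tanks* $z_j\in[0,1]$. A *signal* is an affine function of the tank states with nonnegative coefficients. The equations are

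$$
\dot q_i=v_i^+(1-q_i)-v_i^-q_i,\qquad \dot z_j=w_j(1-z_j)-\nu_jz_j .\tag{6}
$$

Here $v_i^\pm$ are signals, $\nu_j>0$ is constant, and $w_j$ is a signal plus a nonnegative combination of the *fluxes* $v_i^-q_i$. The unit cube is invariant. We use the following terms.

- The *weight* of a circuit is the largest of the numbers $\nu_j$, $1/\nu_j$, and the sums of the coefficients in each $v_i^\pm$ and $w_j$.
- *Speeding up* a circuit multiplies all its right-hand sides by a constant at least one.
- A *$\varrho$-solution* is a Lipschitz curve in the cube that satisfies each equation almost everywhere with error at most $\varrho$.
- If $w_j$ is a signal, a *copy* of tank $j$ is a further tank with the same $w_j$, $\nu_j$, and initial value, which appears in no other equation.

An *$\eta$-trajectory* of a network is a sequence in $\mathcal Y$ with $\|s(t)\|\le\eta^2$ that satisfies each equation of (1) with error at most $\eta^2$. In Lemmas 1 and 4 we allow $W$ to be reducible. We restore irreducibility afterwards by the substitution

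$$
W\ \mapsto\ (1-\eta^2/2)\,W+\frac{\eta^2}{2n}\mathbf 1\mathbf 1^\top,\tag{7}
$$

which changes each equation by at most $\eta^2/2$.

**Lemma 1.** *Given $\Gamma,\varrho>0$, the following holds for all sufficiently small $\eta$. Take any circuit of weight at most $\Gamma$. Assign each copy to either technology, and all other tanks to technology 1. There is a uniform network with one community per element, one extra community per tank that is not a copy, and one idle community. There is also an affine map $\iota$ from circuit states to $\mathcal Y$, with the following property.*

*Along any $\eta$-trajectory starting within $\eta^2$ of $\iota(q^0,z^0)$, put $q_i=a_i^{[2]}+d_i^{[2]}$, and put $z_j=a_j^{[k]}$ for a tank assigned to $k$. Interpolate linearly in $\tau=\eta t$. This curve is within $\varrho$ of $(q^0,z^0)$ up to $t_0=\lceil\eta^{-1/2}\rceil$ and is a $\varrho$-solution afterwards. A tank assigned to $k$ also satisfies $a_j^{[k']}(t)\le\varrho$ for all $t$, and $\delta_j^{[k]}\le\varrho\,\delta_j^{[k']}$.*

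*Proof.* **Step 1: separating the technologies.** For each tank $j$ that is not a copy, add a tank assigned to technology 2, with

$$\dot z_j'=z_j(1-z_j')-Lz_j',\qquad z_j'(0)=z_j^0/L .$$

Replace $z_j$ by $Lz_j'$ in every $v_i^+$. The difference $\Delta_j=Lz_j'-z_j$ satisfies

$$\dot\Delta_j=-(L+z_j)\Delta_j-z_j^2-\dot z_j,$$

and $|\dot z_j|$ is bounded in terms of $\Gamma$ alone. Consider an $O(\eta)$-solution of the enlarged circuit with initial error $O(\sqrt\eta)$. Along it, $|\Delta_j|\le C(\Gamma)/L+o(1)$ as $\eta\to0$, uniformly in time.

Fix $L$ large. It then suffices to realize the enlarged circuit with errors of these orders. In that circuit, $v^-$ involves only tanks of technology 1, and $v^+$ only tanks of technology 2. All constants below are independent of the number of elements.

**Step 2: the network.** Write $g_i^{[k]}=\gamma x_i^{[k]}$ for the switching rates. Then

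$$
g_i^{[k]}(t+1)=\lambda g_i^{[k]}+(1-\lambda)\big(c_1p_i^{[k]}+c_2(Wa^{[k]})_i\big)+O(\eta^2),\tag{8}
$$

where $c_1=\gamma(1-\lambda-\xi)/(1-\lambda)$ and $c_2=\gamma\xi/(1-\lambda)<\frac12$.

Let $\delta_0$ be a small constant. A valve has $\delta^{[1]}=\delta^{[2]}=\delta_0$. A tank assigned to $k$ has $\delta^{[k]}=\eta\nu_j$, $\delta^{[k']}=\delta_0$, and $p^{[k']}=1$.

We aim for $g^{[1]}\approx\eta v^-$ and $g^{[2]}\approx\eta v^+$ in a valve, and for $g^{[k]}\approx\eta w$ in a tank. Each term of such a target for $g_i^{[k]}$ is implemented as follows.

| Term | Parameter |
|---|---|
| constant $c$, possibly zero | $p_i^{[k]}=\eta c/c_1+\eta^2$ |
| $cz_j$, with $j$ assigned to $k$ | $W_{ij}=\eta c/c_2$ |
| $cz_j$, with $j$ assigned to $k'$ | $W_{ij}=\delta_0c/(c_2\nu_j)$ |
| $cv_j^-q_j$ | $W_{ij}=\delta_0c/c_2$ |

The third case occurs only in tanks of technology 2, and the fourth only in tanks of technology 1. For small $\delta_0$ and $\eta$, each row sums to at most one. Its remaining weight goes to the idle community, which has a self-loop of weight one, $p^{[k]}=\eta^2$, and $\delta^{[k]}=1$.

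The map $\iota$ sets $(d^{[1]},d^{[2]})=(1-q^0,q^0)$ in a valve, $(a^{[k]},d^{[k']})=(z^0,1-z^0)$ in a tank, and $d^{[1]}=1$ in the idle community. All other entries are zero.

**Step 3: rough bounds.** We repeatedly use an elementary fact. If $b(t+1)=(1-\alpha(t))b(t)+O(\epsilon)$, with $\alpha(t)\le1$ bounded away from zero, then $b(t)$ is $O(\epsilon)$ plus a geometrically decaying multiple of its initial value.

In the idle community, $a^{[k]}(t+1)\le g^{[k]}+O(\eta^2)$. Since $c_2<\frac12$, equation (8) keeps both quantities $O(\eta^2)$. In a tank assigned to $k$, we have $g^{[k']}\ge(1-\lambda)c_1/2$ for $t\ge1$. The following quantities are therefore $O(\eta)$ at all times, each as a consequence of the preceding ones:

1. $d^{[k]}$, and then $a^{[k']}$, in every tank;
2. both switching rates, and then both adoption levels, in every valve;
3. $g^{[k]}$ in every tank.

Thus every compartment changes by $O(\eta)$ per step, and by $O(\sqrt\eta)$ up to time $t_0$.

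**Step 4: precise bounds.** Each estimate in this step holds after a further $O(\log(1/\eta))$ steps, so all of them hold for $t\ge t_0$.

By (8), all switching rates have increments $O(\eta)$. In a tank, $F=g^{[k']}d^{[k]}$ therefore satisfies

$$F(t+1)=(1-g^{[k']})F+g^{[k']}\eta\nu z+O(\eta^2).$$

Hence $F=\eta\nu z+O(\eta^2)$, and then $\delta_0a^{[k']}=\eta\nu z+O(\eta^2)$.

In a valve, (8) gives $g^{[1]}=\eta v^-+O(\eta^2)$ and $g^{[2]}=\eta v^++O(\eta^2)$. Here tanks of the other technology contribute $O(\eta)$ adopters with weight $O(\eta)$. It follows that $\delta_0a^{[1]}=\eta v^-q+O(\eta^2)$. The table and (8) now give $g^{[k]}=\eta w+O(\eta^2)$ in every tank.

Up to $O(\eta^2)$, the increments of $q$ and $z$ are

$$g^{[2]}d^{[1]}-g^{[1]}d^{[2]}\qquad\text{and}\qquad g^{[k]}d^{[k']}-\eta\nu z .$$

By the estimates above, these equal $\eta$ times the right-hand sides of (6), up to $O(\eta^2)$. ∎

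### B.3 A clock

The next circuit produces a signal that has mean close to one but is small most of the time.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there are a circuit, a compact set $\Omega$ with nonempty interior in its cube, a number $\varrho>0$, and a signal $c$ with positive constant term, such that:*

*(i) every $\varrho$-solution starting in $\Omega$ stays in $\Omega$;*

*(ii) along every exact solution in $\Omega$, on every interval of length $\varepsilon$, the mean of $c$ is within $\varepsilon$ of $1$ and the mean of $\min\{1,c\}$ is at most $\varepsilon$.*

We call such a circuit a *clock*.

*Proof.* **Step 1: the ring.** Let $\kappa=1/100$, $h=2\pi/N$, and $\theta_j=jh$ for $j\in\mathbb Z_N$. We take $\ell$ small, then $h\le\ell^2$ small, and then $\mu\le h^2$ small. Consider

$$
\begin{aligned}
h\dot b_j&=\big[(1-\ell h)f_{j-1}+\ell h/N\big](1-\mu b_j)-v_jb_j,\\
\mu\dot f_j&=v_jb_j(1-\mu f_j)-f_j,\\
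v_j&=1+\kappa\textstyle\sum_l\big(1+\sin(\theta_l-\theta_j)\big)f_l .
\end{aligned}
$$

This is a circuit with valve states $\mu b_j$ and tank states $\mu f_j$. It moves mass around a ring, and mass behind the bulk moves faster. Put

$$Z_m=\sum_jb_je^{\mathrm im\theta_j},\qquad Y_m=\sum_jf_je^{\mathrm im\theta_j},\qquad R_j=v_jb_j-f_j,$$

and define $\Omega$ by

$$
\tfrac12\le Z_0\le2,\qquad \|R\|_1\le h^2,\qquad V:=\log|Z_1|-12|Z_2|^2\ge-60 .\tag{9}
$$

All these inequalities are strict when $b_0=1$, $f_0=1/(1-\kappa)$, and the other entries vanish. So $\Omega$ has nonempty interior.

On $\Omega$ we have $1\le v_j\le1+2\kappa Y_0$ and $|Y_0-\sum_jv_jb_j|\le h^2$. Hence $\frac14\le Y_0\le2.5$ and $v_j\le1.05$. Write

$$Y_1=\rho e^{\mathrm i\psi},\qquad S_j=\sin(\theta_j-\psi),\qquad \sigma=\sum_jb_jS_j^2,\qquad \omega=1+\kappa Y_0 .$$

Then

$$
f_j=(\omega-\kappa\rho S_j)b_j-R_j,\qquad |Y_m-\omega Z_m|\le2\kappa\rho+h^2 .\tag{10}
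$$

Since $|Z_1|\ge e^{-60}$, this gives $\frac12\le\rho/|Z_1|\le2$ for small $h$.

For a smooth $2\pi$-periodic function $\phi$ with mean $\bar\phi$, summation by parts gives, on $\Omega$,

$$
\frac{d}{d\tau}\sum_jb_j\phi(\theta_j)=\sum_jf_j(\phi'-\ell\phi)(\theta_j)+\ell\bar\phi+O_\phi(h).\tag{11}
$$

In particular, $\dot Z_0=\ell(1-Y_0)+O(h)$, and $\dot Z_m=(\mathrm im-\ell)Y_m+O(h)$ for $m=1,2$.

**Step 2: invariance.** We check that the flow points strictly inward on each face of (9). The formula for $\dot Z_0$ gives $\dot Z_0>0$ at $Z_0=\frac12$ and $\dot Z_0<0$ at $Z_0=2$.

Differentiating $R_j$ gives

$$\mu\dot R_j=-R_j+\kappa b_j\sum_l\big(1+\sin(\theta_l-\theta_j)\big)R_l+O_N(\mu).$$

Thus $\frac{d}{d\tau}\|R\|_1\le-\|R\|_1/(2\mu)+O_N(1)$ almost everywhere near $\Omega$. For small $\mu$, this is negative at $\|R\|_1=h^2$.

It remains to treat $V$. By the definition of $\psi$, $\sum_jf_jS_j=0$. So (10) gives $\sum_jb_jS_j=\kappa\rho\sigma/\omega+O(h)$. Since $\operatorname{Re}(\mathrm i\bar Z_1Y_1)=\rho\sum_jb_jS_j$, we obtain

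$$
\frac{d}{d\tau}\log|Z_1|\ge\frac\kappa8\sigma-2\ell-O(h).\tag{12}
$$

Next, use (10), the bound $|\sin2(\theta_j-\theta_l)|\le2(|S_j|+|S_l|)$, and the Cauchy–Schwarz inequality. They give

$$\operatorname{Re}(2\mathrm i\bar Z_2Y_2)=2\kappa\rho\sum_{j,l}b_jb_lS_j\sin2(\theta_j-\theta_l)+O(h)\le16\kappa\rho\sigma+O(h).$$

Also $|Z_2|\ge\operatorname{Re}(Z_2e^{-2\mathrm i\psi})=Z_0-2\sigma$, whence $|Z_2|^2\ge\frac14-2\sigma$. By (10) and $\rho\le2.5$, it follows that $\operatorname{Re}(\bar Z_2Y_2)\ge\frac18-2\sigma$. Therefore

$$\frac{d}{d\tau}|Z_2|^2\le(32\kappa\rho+4\ell)\sigma-\frac\ell4+O(h).$$

Combining this with (12) yields

$$\dot V\ge\Big(\frac\kappa8-384\kappa\rho-48\ell\Big)\sigma+\ell-O(h).$$

Where $V=-60$, the bound $|Z_2|\le2$ gives $|Z_1|\le e^{-12}$, so $384\rho<1/16$. Hence $\dot V>0$ there, once $48\ell\le\kappa/16$ and $h$ is small.

By compactness, these strict inequalities persist near the faces and under sufficiently small errors $\varrho$. A first-exit argument proves (i).

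**Step 3: the bursts.** Let $\langle\cdot\rangle$ denote the mean over an interval of length $T$. Terms $o(1)$ vanish as $T\to\infty$, uniformly over intervals and solutions in $\Omega$.

Averaging the equation for $Z_0$ gives $\langle Y_0\rangle=1+O(\ell)+o(1)$. Averaging (12) gives $\langle\sigma\rangle=O(\ell)+o(1)$. For smooth periodic $\chi$, apply (11) with $\phi'=\chi-\bar\chi$ to get

$$
\Big\langle\sum_j\chi(\theta_j)f_j\Big\rangle=\bar\chi+O_\chi(\ell)+o(1).\tag{13}
$$

Fix a small $\alpha>0$, before choosing $\ell$. Take a smooth $\chi\ge0$ of mean one, supported where $|\sin\theta|\le\alpha$. Take a smooth $\tilde\chi$ with values in $[0,1]$ and mean $O(\alpha)$, equal to one where $|\sin\theta|\le2\alpha$. Put $c=\sum_j\chi(\theta_j)f_j$ and $\tilde c=\sum_j\tilde\chi(\theta_j)f_j$.

If $\chi(\theta_j)\ne0$ and $\tilde\chi(\theta_l)\ne1$, then $|S_j|+|S_l|\ge|\sin(\theta_j-\theta_l)|\ge\alpha$. Hence $c(Y_0-\tilde c)=O_\alpha(\sigma+h)$, and

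$$\tfrac14\min\{1,c\}\le Y_0\min\{1,c\}\le\tilde c+c(Y_0-\tilde c)\le\tilde c+O_\alpha(\sigma+h).$$

By (13),

$$\langle c\rangle=1+O_\alpha(\ell)+o(1),\qquad \langle\min\{1,c\}\rangle=O(\alpha)+O_\alpha(\ell)+o(1).$$

Choose $\alpha$, $\ell$, and finally $T$ so that both errors are below $\varepsilon/2$. Add $\varepsilon/2$ to $c$ and speed up the circuit by $T/\varepsilon$. This proves (ii). ∎

### B.4 Computing with a clock

A *module* is a circuit whose signals may also involve external inputs $\zeta\in[0,1]^r$, with nonnegative coefficients, and which has an output signal $o$. It may contain clocks, whose equations involve only their own states. A state is *running* if every clock lies in its set $\Omega$.

A module *computes $\phi$ to accuracy $\varepsilon$ in time $T$* if $|o(T)-\phi(\zeta)|<\varepsilon$ for every constant input $\zeta$ and every running initial state. Running states are invariant, so the bound also holds at all later times. Compactness and Gronwall's inequality give a *tolerance* $\varrho>0$: the bound at time $T$ remains true for $\varrho$-solutions whose input stays within $\varrho$ of $\zeta$.

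**Lemma 3.** *Every continuous function $[0,1]^r\to[0,\infty)$ can be computed to any accuracy.*

*Proof.* **Step 1: division.** Let $\phi,\psi\in[0,U]$ be constant signals. We compute $q^*=\psi/(1+\phi+\psi)$. Take a clock with parameter $\varepsilon\le\frac12$ so small that $K:=\varepsilon^{-1/2}\ge U$. Add two valves and two tanks:

$$
\begin{aligned}
\dot q&=\psi(1-q)-(\phi+c)q, & \dot z&=(\phi+c)q(1-z)-Lz,\\
\dot{\tilde q}&=LKc(1-\tilde q)-L^2z\tilde q,\qquad & \dot{\tilde z}&=z\tilde q(1-\tilde z)-\tilde z .
\end{aligned}
$$

The output is $o=L\tilde z$. The first valve stores the quotient, and the second passes its flux only during bursts. Below, $C$ denotes absolute constants. All estimates are uniform in $\phi$, $\psi$, and the running initial state.

Let $\bar c$ be the step function of means of $c$ over consecutive intervals of length $\varepsilon$. Then $c=\bar c+\dot E$, with $|\bar c-1|\le\varepsilon$ and $|E|\le2\varepsilon$. The function $\Delta=q-q^*+Eq^*$ satisfies

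$$\dot\Delta=-(\phi+\psi+c)(\Delta-Eq^*)+(1-\bar c)q^* .$$

Since $\int_{\tau'}^\tau c\ge(\tau-\tau')/2-2$, variation of constants gives

$$
|q(\tau)-q^*|\le C(\varepsilon+e^{-\tau/2}).\tag{14}
$$

The functions $c$ and $F=(\phi+c)q$ are bounded and Lipschitz in time, independently of $L$. Moreover, $c$ is bounded away from zero. The two fast equations therefore give $Lz=F+O(1/L)$ for $\tau\ge1$, and $\tilde q=Kc/(Kc+F)+O(1/L)$ for $\tau\ge2$. Also $\tilde z=O(1/L+e^{-\tau})$. The constants here depend on the clock and on $U$. Thus, for $\tau\ge2$,

$$
\dot o=G-o+O(1/L+e^{-\tau}),\qquad G=\frac{KcF}{Kc+F}.\tag{15}
$$

From $cq\le F\le cq+K$ and $G\le\min\{F,Kc\}$ we obtain

$$cq-c/K\le G\le cq+K\min\{1,c\}.$$

By Lemma 2, the convolution of $c$ with $e^{-\tau}$ is eventually within $C\varepsilon$ of one. The convolution of $\min\{1,c\}$ with $e^{-\tau}$ is at most $C\varepsilon$. Solving (15) and using (14), we find, for large $L$ and then large $T$,

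$$|o(T)-q^*|\le C(\varepsilon+1/K+K\varepsilon)\le3C\sqrt\varepsilon .$$

**Step 2: all functions.** Let $\mathcal F$ be the set of continuous nonnegative functions that can be computed to any accuracy. It contains the nonnegative constants and the coordinates. It is closed under nonnegative combinations and uniform limits.

If $\phi,\psi\in\mathcal F$, then $\psi/(1+\phi+\psi)\in\mathcal F$. To see this, first choose the divider of Step 1. By Gronwall's inequality, it tolerates small errors in its two input signals. Then feed it with sufficiently accurate modules for $\phi$ and $\psi$.

If $\phi>0$, then $M\psi/(1+M\phi+\psi)\to\psi/\phi$ uniformly as $M\to\infty$, so $\psi/\phi\in\mathcal F$. For general $\phi\in\mathcal F$, divide $\psi$ by $1/(\phi+1/M)$ and let $M\to\infty$. This shows that $\phi\psi\in\mathcal F$.

In particular, $\mathcal F$ contains $\hat\zeta_j=\zeta_j/(1+\zeta_j)$ and $1-\hat\zeta_j=1/(1+\zeta_j)$. It therefore contains every Bernstein polynomial in $\hat\zeta$ with nonnegative coefficients. A continuous nonnegative function of $\zeta$ is such a function of $\hat\zeta\in[0,\frac12]^r$. Extend it to a continuous nonnegative function on $[0,1]^r$. Its Bernstein polynomials converge to it uniformly. ∎

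### B.5 Proof of Theorem 2

A *rule* is a continuous real function on a unit cube that is positive where its first argument is $0$ and negative where its first argument is $1$. A *system* over a set of rules consists of equations $\dot z_j=X_j(z)$, $j\le r$. Each $X_j$ is one of the rules, evaluated at $z_j$ and some of the other variables. The independence of $r$ in the next lemma will be needed for Theorem 3.

**Lemma 4.** *Fix a finite set of rules and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for every sufficiently small $\eta$, the following holds with some $t_1\le\varepsilon/\eta$. Every system over these rules, with any number $r$ of equations, has a uniform network with at most $Cr$ communities and an affine map $\iota:[0,1-\varepsilon]^r\to\mathcal Y$. Every $\eta$-trajectory starting within $\eta^2$ of $\iota(z^0)$ satisfies (3) and (4).*

*One may add any number of communities, each copying a chosen $z_j$ in a chosen technology $k$. Such a community satisfies $|a^{[k]}-z_j|\le\varepsilon$ and $a^{[k']}\le\varepsilon$ at all times, and $\delta^{[k]}\le\varepsilon\delta^{[k']}$.*

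*Proof.* Choose $\nu\ge1$ such that $X_j+\nu z_j\ge0$ for every rule. Choose $\alpha\in(0,\varepsilon/4]$ such that $X_j\le-\alpha$ whenever $z_j\ge1-2\alpha$. For each rule, Lemma 3 gives a module computing

$$\phi_j=\frac{X_j+\nu z_j}{\max\{1-z_j,\alpha\}}$$

to accuracy $\alpha/2$. There are finitely many rules, so we may use a common time $T$, tolerance $\varrho_1$, and bound $\bar o$ on the outputs.

Give each equation its own module, with output $o_j$, and a tank

$$\dot z_j=o_j(1-z_j)-\nu z_j .$$

These tanks are the inputs of the modules. Along a $\varrho$-solution with $\varrho\le1$, their speed is at most $\bar v=\bar o+\nu+1$. Speed up the modules, which does not change $\bar o$, until their computing time $\tau_*$ satisfies $\bar v\tau_*\le\min\{\varrho_1,\alpha\}$.

Start every clock at a fixed interior point of its set $\Omega$, and the other module elements at zero. Take $\varrho\le\min\{\varrho_1,\alpha/4\}$ so small that $\varrho$-solutions starting within $\varrho$ of this state remain running. Apply Lemma 1. Neither $\varrho$ nor the weight of the circuit depends on $r$.

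Up to slow time $\eta t_0+\tau_*$, the vector $z$ is within $\varrho+\alpha$ of $z^0$, so $z_j\le1-2\alpha$. At any later time $\tau$, the inputs have been within $\varrho_1$ of their current values throughout $[\tau-\tau_*,\tau]$. Hence $|o_j(\tau)-\phi_j(z(\tau))|<\alpha/2$, and

$$|\dot z_j-X_j(z)|\le3\alpha/4\qquad\text{as long as } z_j\le1-\alpha .$$

By the choice of $\alpha$, the variable $z_j$ never exceeds $1-2\alpha$. This proves (3) and (4) with $t_1=t_0+\lceil\tau_*/\eta\rceil$.

The difference $\Delta$ between a tank and its copy is at most $2\varrho$ up to $t_0$. Afterwards, $|\dot\Delta+(o_j+\nu)\Delta|\le2\varrho$, so it stays at most $2\varrho$. Lemma 1 gives the other claims about copies. ∎

We now prove Theorem 2. Put $\Pi_1=\Pi_0$ and $\Pi_2=1-\Pi_0$. Choose Lipschitz functions $\hat\Theta_k:[0,1]^r\to(0,1)$ within $\varepsilon/4$ of $\Theta_k/\Pi_k$. Add to $\dot z=X(z)$ the two equations

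$$\dot z_{r+k}=\Lambda\big(\hat\Theta_k(z)-z_{r+k}\big),\qquad z_{r+k}(0)=\hat\Theta_k(z^0),\qquad k=1,2.$$

Apply Lemma 4 with accuracy $\varepsilon'$ and with $\eta\le\min\{\varepsilon',1/\Lambda\}$.

The error $\Delta_k=z_{r+k}-\hat\Theta_k(z)$ is $O(\varepsilon')$ up to $t_1$. Afterwards, $\Delta_k(t+1)=(1-\eta\Lambda)\Delta_k(t)+O(\eta)$, with constants independent of $\Lambda$ and $\varepsilon'$. For large $\Lambda$ and then small $\varepsilon'$, we get $|\Delta_k|\le\varepsilon/4$ at all times.

Add $\lceil\Pi_kM\rceil$ copies of $z_{r+k}$ in technology $k$. For large $M$, they give (5) and $|\Pi-\Pi_0|\le\varepsilon$.

Finally, apply (7). Consider a trajectory of the resulting network, or of any sufficiently close network, that starts within $\eta^2$ of $\iota(z^0)$. Since $s$ is nonincreasing, it is an $\eta$-trajectory of the network before the substitution. Hence it satisfies (3)–(5). ∎

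### B.6 Proof of Corollary 1

Take $r=1$ and disjoint closed intervals $I_1,\dots,I_R\subset(0,1)$ of positive length. Choose an inward $X$ that is positive at their left endpoints and negative at their right endpoints. Choose $\Theta$ equal to $P_l$ on $I_l$.

Apply Theorem 2 with sufficiently small accuracy. If $z^0$ is the midpoint of $I_l$, then (3) and (4) keep $z(t)$ in $I_l$ forever. Let $U_l$ be the open $\eta^2$-ball around $\iota(z^0)$, and use (5). ∎

### B.7 Proof of Corollary 2

We use the crossing argument for topological horseshoes (Kennedy & Yorke 2001). Let $R_1=[0.1,0.3]\times[0,1]$ and $R_2=[0.7,0.9]\times[0,1]$. Take a horseshoe diffeomorphism $G$ of the plane, joined to the identity by a compactly supported isotopy. Choose it to map each $R_k$ onto a rectangle $[-1,2]\times I_k$ with $I_k\subset(0,1)$, taking vertical sides to vertical sides.

Suspend $G$ to a smooth flow on a solid torus with coordinates $(\vartheta,w)$, where $\vartheta\in\mathbb R/\mathbb Z$. Arrange that $\dot\vartheta=1$, and that $\dot w=0$ for $\vartheta\in[-0.1,0.8]$. Embed the torus in $(0,1)^3$ and extend the field to a smooth inward one. Let $\Pi_0=\frac12$. Choose $\Theta=(\frac12,0)$ near $[0,\frac34]\times R_1$ and $\Theta=(0,\frac12)$ near $[0,\frac34]\times R_2$.

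Fix a small $\varepsilon'$. Apply Theorem 2 so accurately that the interpolated curve $z$ follows the flow to within $\varepsilon'$, in these coordinates, on each window of length two that starts near $\{0\}\times[0,1]^2$.

Suppose that $|\vartheta(\tau_l)|\le\varepsilon'$ and $w(\tau_l)\in R_{k_l}$. Put $\tau_{l+1}=\tau_l+1-\vartheta(\tau_l)$. Then

$$|\vartheta(\tau_{l+1})|\le\varepsilon',\qquad \|w(\tau_{l+1})-G(w(\tau_l))\|\le\varepsilon' .$$

All these quantities depend continuously on the initial state. By (5), technology $k_l$ has the required share on $[\tau_l,\tau_l+\frac34]$.

Now let $y(0)=\iota(z^0)$, where $z^0$ runs over a horizontal segment joining the vertical sides of $\{0\}\times R_{k_1}$. Suppose that, over some compact subsegment, $w(\tau_l)$ stays in $R_{k_l}$ and joins its vertical sides. Then $w(\tau_{l+1})$ crosses the unit square horizontally within $\mathbb R\times(0,1)$. So a smaller compact subsegment has the same property for $l+1$. These nested segments have a common point, which gives the required initial state. ∎

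## C Proofs of the results in Section 4

### C.1 Proof of Theorem 3

We reduce from 3-SAT. Let the formula have $M$ clauses and $r\le3M$ variables. Fix a rational $\varepsilon_1\in(0,\varepsilon/20]$. Let $\theta$ equal $0$ on $[0,0.7]$, equal $1$ on $[0.8,1]$, and be linear in between.

**Step 1: the system.** For each variable $i$ and clause $j$, consider

$$
\begin{aligned}
\dot\zeta_i&=9u_i(1-\zeta_i)-\zeta_i,\\
\dot b_i&=(b_i-0.6+0.2\zeta_i)(b_i-0.1)(0.9-b_i),\\
\dot c_j&=\varepsilon_1+(1-2\varepsilon_1)\,\theta(c_{j-1})\,L_j(b)-c_j .
\end{aligned}\tag{16}
$$

Here $L_j$ is the maximum, over the literals of clause $j$, of $\theta(b_i)$ for a positive literal and $\theta(1-b_i)$ for a negative one. The factor $\theta(c_0)$ means $1$. Initially, $\zeta_i=b_i=\frac12$ and $c_j=0$.

The last two lines use a fixed finite set of rules. We realize them as in Lemma 4, with a small constant accuracy $\varepsilon'\le\varepsilon_1$ and with the $\zeta_i$ as additional input tanks.

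Each $\zeta_i$ is built as a tank with $w=0$ and $\nu=1$, except that its parameters for technology 1 are $\gamma=9\eta$ and $\lambda=\xi=0$. Its control $u_i$ then gives $g^{[1]}(t+1)=9\eta u_i(t)+O(\eta^2)$. Apart from that tank's own equation, the proof of Lemma 1 uses only that this rate is $O(\eta)$. The proof of Lemma 4 uses only a bound on the speed of the inputs, for which we take $\bar v\ge11$. Both proofs therefore apply for all sequences $u_i(t)\in[0,1]$.

Add enough copies of $c_M$ in technology 1 to make up a fraction at least $1-\varepsilon_1$ of the communities, and apply (7). Then $n$ is of order $M$, while $\eta$ depends only on $\varepsilon$.

The finitely many modules tolerate small errors, so their coefficients and initial states can be rounded to rationals once and for all. The other constants can also be chosen rational. The network is thus computable in polynomial time.

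**Step 2: the costs.** Let $B=1$ and $T=\lceil C_0M/\varepsilon_1\rceil$, where the integer $C_0\ge1$ is fixed in Step 3. Give each $u_i$ the cost weight $1/(rT)$, and every other control component the weight $4nT/\eta^4$.

A control of cost greater than $nT$ is infeasible in Problem 2 and has $J_1<0$. For any other control, the expensive components are at most $\eta^2/2$. Together with (7), they cause errors of at most $\eta^2$, so the estimates for $\eta$-trajectories apply.

**Step 3: satisfiable formulas.** Whatever the value of $\zeta_i$, the drift of $b_i$ is positive on $[0.7,0.85]$ and negative on $[0.15,0.3]$. For small $\varepsilon'$ and $\eta$, each of the conditions

$$b_i\ge0.7,\qquad b_i\ge0.8,\qquad b_i\le0.3,\qquad b_i\le0.2$$

therefore persists once it holds.

Given a satisfying assignment, use $u_i\equiv1$ for true variables and set all other controls to zero. The cost is at most one. In (16), $b_i$ tends to $0.9$ for true variables and to $0.1$ for false ones. By continuous dependence and persistence, in the network all $L_j$ equal one from some constant time on.

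Each $c_j$ then exceeds $1-3\varepsilon_1$ within a constant time after its predecessor, and stays above that level. Hence $A^{[1]}(t)\ge1-5\varepsilon_1$ for $t\ge C_0M$, where $C_0$ depends only on $\varepsilon$. It follows that

$$J_2\ge(1-\varepsilon)n,\qquad J_1\ge(1-5\varepsilon_1)(1-\varepsilon_1)nT-1\ge(1-\varepsilon)nT .$$

**Step 4: unsatisfiable formulas.** Take any control of cost at most $nT$. Call variable $i$ true if $b_i$ ever reaches $0.7$, and false otherwise. By persistence, $b_i$ cannot visit both $[0,0.3]$ and $[0.7,1]$.

Some clause $j$ is false under this assignment, so $L_j=0$ at all times. Thus $c_j\le2\varepsilon_1$ at all times. By induction, the same holds for $c_{j+1},\dots,c_M$. Hence $A^{[1]}+A^{[2]}\le5\varepsilon_1$ throughout, which gives $J_2\le\varepsilon n$ and $J_1\le\varepsilon nT$. ∎
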